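\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{exemple}{\sc Example}[section]
\def\P{\mathrm P}
\def\E{\mathrm E}
\def\R{\mathbb R}
\def\1{{\bf 1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Dl}{D^{\rm loc}}

\title{\bf The exact range of validity of a non-parametric outlier detector, and a local version for all domains of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The outlier detector of Bardet and Dimby divides the largest of $J_n$ weighted log-spacings by their median. Its null distribution was stated for two classes of distributions and $J_n=o(\log n)$. We find this distribution in every max-domain of attraction, with $J_n$ up to a fixed fraction of $n$ for smooth distributions, and we give a necessary and sufficient condition for the original threshold to be correct. The condition is $J_n=n^{o(1)}$ for Gaussian, Gamma, Weibull or log-normal data, and $J_n=o(n/\log^{\nu/2}n)$ for Student data with $\nu$ degrees of freedom. We compute the leading term of the error on the level, which gives the best order of $J_n$. On the two original classes, which contain non-smooth distributions, the exact condition is $J_n\log J_n=o(\log n)$. Finally, a version with local medians keeps the original threshold far beyond these ranges, and its level is controlled in finite samples under a shape constraint.
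\end{abstract}

\section{Introduction}
Consider $n$ independent copies $X_1,\dots,X_n$ of a positive random variable, with order statistics $X_{(1)}\le\dots\le X_{(n)}$. To look for outliers among the largest values, Bardet and Dimby (2017) proposed the statistic
\begin{equation}\label{D}
\widehat D_J=\frac{\log 2}{\widehat L_J}\max_{j\le J}Z_j,\qquad Z_j=j\log\frac{X_{(n-j+1)}}{X_{(n-j)}},\qquad \widehat L_J=\mathrm{median}(Z_1,\dots,Z_J).
\end{equation}
(A ratio with zero denominator is set to $+\infty$.) Their Theorem 3.1 states that $\P(\widehat D_{J_n}\le x)\sim(1-e^{-x})^{J_n}$ when $J_n\to\infty$ and $J_n=o(\log n)$, for two classes of distributions recalled below. Since $\widehat D_J\ge\log2$, this cannot be an equivalence for each fixed $x>0$. We understand it in the sense required by the test, namely
\begin{equation}\label{P}
\sup_{x\ge0}\big|\P(\widehat D_{J_n}\le x)-(1-e^{-x})^{J_n}\big|\longrightarrow0 .
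\end{equation}
The restriction on $J_n$ is a serious one: at most $J_n$ outliers can be found, and the scale is estimated from only $J_n$ values. Moreover the log-normal distribution belongs to neither class.

The closest later results known to us concern ratios of trimmed Hill statistics, which are built from the same variables $Z_j$. Let $Q$ denote the second order rate function of the tail. For Pareto-type tails, Bhattacharya, Kallitsis and Stoev (2019, Theorem 3.10 of the arXiv version) obtain the level of a sequential test when $J^\delta Q(n/J)$ converges for some $\delta\ge2$. Bhattacharya and Beirlant (2019) find the limit of each individual ratio in all domains of attraction when $\sqrt J\,Q(n/J)$ converges; see also Bhattacharya, Kamper and Beirlant (2023). For Gaussian data this means $J=O(\log^2n)$. These authors do not assume differentiability.

The approximation of the $Z_j$ by exponential variables with unequal means is due to Feuerverger and Hall (1999) and Beirlant {\it et al.} (1999), in tail index estimation. The largest unweighted spacing of a non-uniform sample was studied by Weiss (1959) and Deheuvels (1984, 1986). Weighted spacings were used for outlier detection by Burridge and Taylor (2006), and the comparison of a spacing with those just below it appears in the bottom-up procedures described by Talagala {\it et al.} (2019).

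Here we determine when \eqref{P} holds and what replaces it otherwise. For smooth tails with a second order condition, the criterion amounts to $Q(n/J)\log J\to0$, so a power of $J$ is replaced by a logarithm, and the condition becomes necessary. We also find the exact order of the error on the level. Without smoothness, we show that the range $J_n=o(\log n)$ is slightly too large, and we give the correct one. Lastly, local medians remove the need for any second order condition.

Section \ref{def} introduces the assumptions and three preliminary results. The theorems on $\widehat D_J$ are in Section \ref{main} and the local detector is in Section \ref{local}. Section \ref{appl} treats the usual distributions, and Section \ref{proofs} contains the proofs.

\section{Definitions and preliminary probabilistic results}\label{def}
Let $G(x)=\P(X_1>x)$, $G^{-1}(y)=\sup\{x:G(x)\ge y\}$ and
$$h(t)=\log G^{-1}(e^{-t}),\qquad t>0.$$
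We write $J$ for $J_n$ and put $t_n=\log(n/J)$. Bardet and Dimby assume that $G^{-1}$ belongs to one of the following classes. In both, $f_1(x)\to\infty$ and the expansion holds as $x\to0$ for each $c>0$.
\begin{itemize}
\item $A_1'$: $\ G^{-1}(cx)=f_1(x)\big(1+(C_1+C_2\log c)/\log x+O(1/\log^2x)\big)$, with $C_2\neq0$.
\item $A_2$: $\ G^{-1}(cx)=c^{-a}f_1(x)\big(1+O(1/\log x)\big)$, with $a>0$.
\end{itemize}
We use a larger class. We say that $h\in\mathcal H$ if, on some interval $[t_0,\infty)$ with $t_0>0$, there are a $\mathcal C^2$ function $h_0$ with $\sigma=h_0'>0$, a non-increasing function $\eta\to0$ and a constant $B$ such that, with $\beta=\sigma'/\sigma$,
\begin{equation}\label{H}
|h-h_0|\le\eta\,\sigma,\qquad|\beta|\le B,\qquad\limsup_{t\to\infty}\beta(t)\le0 .
\end{equation}
A sequence $J_n\to\infty$ is {\it admissible} if, for some $d>0$,
\begin{equation}\label{adm}
t_n-d\ge t_0\ \mbox{ for large }n\qquad\mbox{and}\qquad\eta(t_n-d)\,J\log J\to0 .
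\end{equation}
Every sequence that grows slowly enough is admissible.

\begin{exemple}
Call $h$ {\em smooth} if it is $\mathcal C^2$ on $(0,\infty)$, $h'>0$, and at infinity $h''/h'$ is bounded with non-positive upper limit. We then take $h_0=h$, $\eta=0$ and $t_0$ arbitrarily small. Every $J_n\to\infty$ with $\limsup J_n/n<1$ is admissible.
\end{exemple}

\begin{prop}\label{p1}
(i) If the law of $X_1$ is in the max-domain of attraction with index $\gamma\in\R$, then $h\in\mathcal H$, with $\beta(t)\to\min(\gamma,0)$.

(ii) If $G^{-1}\in A_1'\cup A_2$, then $h\in\mathcal H$, with $\beta(t)=O(1/t)$ and $\eta(t)=O(1/t)$.
\end{prop}

By the representation of R\'enyi (1953), we may assume that
\begin{equation}\label{renyi}
\log X_{(n-j+1)}=h(T_j),\qquad T_j=\sum_{i=j}^nE_i/i,
\end{equation}
where the $E_i$ are independent standard exponential variables. The natural scale of $Z_j$ is $\sigma_j=\sigma(\log(n/j))$, as the next result shows.

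\begin{prop}\label{p2}
Let $h\in\mathcal H$, let $(J_n)$ be admissible and let $N=N_n\ge J$ with $N/J\to1$. With probability tending to one, $Z_j=S_j(E_j+R_j)$ for all $j\le N$, where $S_j=\sigma(\xi_j)$ for some $\xi_j\in[T_{j+1},T_j]$, and
$$\max_{j\le N}j^{1/3}|\log(S_j/\sigma_j)|=O_\P(1),\qquad\max_{j\le N}|R_j|=o_\P(1/\log J).$$
\end{prop}

Define $\sigma^*>0$ and $r_1,\dots,r_J$, which depend on $n$, by
\begin{equation}\label{r}
r_j=\frac{\sigma^*}{\sigma_j},\qquad\frac1J\sum_{j=1}^J2^{-r_j}=\frac12 .
\end{equation}
The solution is unique, and $\sigma^*$ lies between the smallest and the largest $\sigma_j$. Since $\widehat D_J$ is of order at least $\log J$, consistency of the median is not enough, and we need the following rate.

\begin{prop}\label{p3}
If $h\in\mathcal H$ and $(J_n)$ is admissible, then $\widehat L_J=\sigma^*(\log2)\big(1+o_\P(1/\log J)\big)$.
\end{prop}

\section{The detector in the absence of outliers}\label{main}
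For $\alpha\in(0,1)$, the threshold of the test and its actual size are
$$x_{J,\alpha}=-\log\big(1-(1-\alpha)^{1/J}\big),\qquad\alpha_n=\P(\widehat D_J>x_{J,\alpha}).$$

\begin{theorem}\label{t1}
Let $h\in\mathcal H$ and let $(J_n)$ be admissible. Then
\begin{equation}\label{prod}
\sup_{x\ge0}\Big|\P(\widehat D_J\le x)-\prod_{j=1}^J\big(1-e^{-xr_j}\big)\Big|\longrightarrow0 .
\end{equation}
Moreover $\liminf\alpha_n\ge\alpha$, and the following statements are equivalent:
\begin{itemize}
\item[(a)] the approximation \eqref{P} holds;
\item[(b)] $\alpha_n\to\alpha$ for one $\alpha\in(0,1)$;
\item[(c)] $\Lambda_n:=\sum_{j=1}^JJ^{-r_j}\to1$.
\end{itemize}
If $\Lambda_n\to\infty$, then $\widehat D_J-\log J\to\infty$ in probability, so that $\alpha_n\to1$.
\end{theorem}

Thus the test is never asymptotically conservative. Criterion (c) becomes explicit under a second order condition:
\begin{itemize}
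\item[(S)] $\beta(t)\sim A(t)$ as $t\to\infty$, where $A:(0,\infty)\to\R\setminus\{0\}$ has constant sign, $|A|$ is non-increasing, and $A(t+s)/A(t)\to e^{\rho s}$ for all $s$ and some $\rho\le0$.
\end{itemize}
When $h$ is smooth and $A\to0$, the function $Q$ of the introduction is $A(\log\cdot)$, up to a constant factor. Put
$$\theta_n=A(t_n)\log J,\qquad k_\rho(u)=\int_0^{\log(1/u)}e^{\rho s}\,ds\quad(0<u\le1).$$

\begin{theorem}\label{t2}
Let $h\in\mathcal H$ satisfy (S) and let $(J_n)$ be admissible. Then \eqref{P} holds if and only if $\theta_n\to0$. If $\theta_n\to\theta\in[-\infty,\infty]$, then for all $y\in\R$,
$$\P(\widehat D_J\le\log J+y)\to\exp(-\Lambda e^{-y}),\qquad\Lambda=\int_0^1\exp\Big(\theta\Big(k_\rho(u)-\frac1{1-\rho}\Big)\Big)du\in[1,\infty],$$
with the convention $\Lambda=\infty$ when $|\theta|=\infty$.
\end{theorem}

Inside the range of validity, the error on the level has two sources: the variation of the scales $\sigma_j$ and the fluctuation of the median.

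\begin{theorem}\label{t3}
Let $h$ be smooth and satisfy (S). Assume that $J\to\infty$ and $\theta_n\to0$. Then, with $\lambda=-\log(1-\alpha)$,
$$\alpha_n=\alpha+\frac{(1-\alpha)\lambda}2\Big(\frac{\theta_n^2}{(1-\rho)^2(1-2\rho)}+\frac{1-\lambda}{(\log2)^2}\,\frac{\log^2J}J\Big)+o\Big(\theta_n^2+\frac{\log^2J}J\Big).$$
\end{theorem}

For $\alpha<1-1/e$ both terms are positive, so $\alpha_n-\alpha$ has the exact order $(A(t_n)^2+1/J)\log^2J$.

We now return to the classes $A_1'$ and $A_2$, which impose no smoothness and allow atoms.

\begin{theorem}\label{t4}
Let $J_n\to\infty$ with $J_n=o(n)$. Then \eqref{P} holds for every distribution with $G^{-1}\in A_1'\cup A_2$ if and only if $J_n\log J_n/\log n\to0$. If this ratio is unbounded, there is a distribution with $G^{-1}\in A_2$ for which $\limsup\alpha_n=1$.
\end{theorem}

\begin{rem}
Hence the factor $\log J$ cannot be removed from \eqref{adm}, and $J_n=o(\log n)$ is not sufficient for \eqref{P}: take $J_n=\lfloor\log n/\sqrt{\log\log n}\rfloor$. The choice of order $\log^{3/4}n$ recommended by Bardet and Dimby does satisfy the corrected condition.
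\end{rem}

\section{A detector with local medians}\label{local}
In Theorem \ref{t2}, the failure of \eqref{P} comes from using a single median for spacings with different scales. For an odd integer $m$, define instead
$$\Dl_J=\log2\,\max_{j\le J}\frac{Z_j}{\widehat L_{j,m}},\qquad\widehat L_{j,m}=\mathrm{median}(Z_{j+1},\dots,Z_{j+m}).$$
Let $D_J^0$ be the same statistic with $E_j$ in place of $Z_j$. Its law is that of $\Dl_J$ for Pareto data, and depends only on $J$ and $m$. In asymptotic statements we assume
\begin{equation}\label{m}
m/\log^2J\to\infty,\qquad\log m=O(\log\log J),
\end{equation}
for instance $m\sim\log^3J$.

\begin{theorem}\label{t5}
(i) For every $h\in\mathcal H$ and every admissible sequence,
\begin{equation}\label{Ploc}
\sup_{x\ge0}\big|\P(\Dl_J\le x)-(1-e^{-x})^J\big|\longrightarrow0 .
\end{equation}
(ii) If $h$ is concave and strictly increasing, then for all $n$, $J$ and odd $m$ with $J+m<n$, and all $x>0$,
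$$\P(\Dl_J>x)\le\P(D_J^0>x)\le J\prod_{i=(m+1)/2}^m\Big(1+\frac x{i\log2}\Big)^{-1}.$$
(iii) If $h$ is smooth and concave, \eqref{Ploc} holds for every $J_n\to\infty$ with $J+m<n$.
\end{theorem}

Concavity of $h$ means that $\log X_1$ has an increasing failure rate. Part (ii) rests on the monotonicity of normalized spacings for such laws, an idea found in Barlow and Proschan (1966).

\begin{rem}
The local detector also counts the outliers. Let $\widehat K$ be the largest $j\le J$ with $(\log2)Z_j/\widehat L_{j,m}>x_{J,\alpha}$, or $0$ if there is none. In the setting of (i), multiply the $K=K_n\le J$ largest observations by $c_n>1$. The $Z_j$ with $j>K$ do not change, so $\P(\widehat K>K)\le\alpha+o(1)$. Also $Z_K\ge K\log c_n$, and $\widehat L_{K,m}=O_\P(s_n)$ by Proposition \ref{p2}, where $s_n=\max_{K<i\le K+m}\sigma_i$. Therefore $\liminf\P(\widehat K=K)\ge1-\alpha$ whenever $K\log c_n/(s_n\log J)\to\infty$. For smooth $h$, this allows $K$ to be a positive fraction of $n$.
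\end{rem}

\section{Application to usual distributions}\label{appl}
Suppose that $X_1$ has a density $f$ which is positive and $\mathcal C^1$ on an interval and vanishes elsewhere. Differentiating $G(e^{h(t)})=e^{-t}$ gives, at $x=e^{h(t)}$,
$$\sigma=\frac{G(x)}{xf(x)},\qquad\beta=-1-\sigma\Big(1+\frac{xf'(x)}{f(x)}\Big).$$
The classical tail expansions give
\begin{itemize}
\item $\sigma=x^{-2}-x^{-4}+O(x^{-6})$ for $|\mathcal N(0,1)|$;
\item $\sigma=x^{-1}+(a-1)x^{-2}+O(x^{-3})$ for the Gamma law with shape $a$;
\item $\sigma=z^{-1}-z^{-3}+O(z^{-5})$, with $z=\log x$, for the standard log-normal law;
\item $\sigma=\frac1\nu+\frac{\nu+1}{\nu+2}x^{-2}+O(x^{-4})$ for $|t(\nu)|$.
\end{itemize}
For the other laws of Table \ref{tab}, $h$ is explicit. The last column follows from Theorem \ref{t2}, or from Theorem \ref{t1} in the Pareto case, where $r_j=1$.

\begin{table}[ht]
\caption{\label{tab}Exact range of validity of \eqref{P}, among sequences $J\to\infty$ with $\limsup J/n<1$.}
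\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Distribution&$A(t)$&$\rho$&\eqref{P} holds if and only if\\
\hline
$|\mathcal N(0,1)|$, exponential, Gamma, Weibull&$-1/t$&$0$&$\log J=o(\log n)$\\
log-normal&$-1/(2t)$&$0$&$\log J=o(\log n)$\\
$|t(\nu)|$, including Cauchy&$-c_\nu e^{-2t/\nu}$&$-2/\nu$&$J=o(n/\log^{\nu/2}n)$\\
Burr, $G(x)=(1+x^c)^{-k}$&$-e^{-t/k}/k$&$-1/k$&$J=o(n/\log^kn)$\\
Pareto&$(\beta=0)$&&always\\
uniform on $(0,1)$&$-1$&$0$&never\\
\hline
\end{tabular}
\end{center}
\end{table}

For the first row and $J\sim n^b$ with $0<b<1$, we have $\theta=-b/(1-b)$. Hence $\alpha_n\to1-(1-\alpha)^\Lambda$, with $\Lambda=(1-b)e^{b/(1-b)}$.

Let $\alpha<1-1/e$. By Theorem \ref{t3}, the smallest order of $\alpha_n-\alpha$ in the first two rows is $(\log\log n/\log n)^2$, and it is reached for $J\asymp\log^2n$. For $|t(\nu)|$ it is $n^{-4/(4+\nu)}\log^2n$, reached for $J\asymp n^{4/(4+\nu)}$. For the same laws, every $J=o(\log n)$ gives an error of larger order than $1/\log n$.

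In all rows $xf'(x)/f(x)$ is non-increasing. So $\log X_1$ has a log-concave density, hence an increasing failure rate, and all three parts of Theorem \ref{t5} apply.

\section{Proofs}\label{proofs}
We put $\ell=\log J$ and write ``w.h.p.'' for ``with probability tending to one''. The positive constants $c$ and $C$ may change from line to line. The average $\av{z_j}=J^{-1}\sum_{j\le J}z_j$ is also viewed as the integral of the step function $u\mapsto z_{\lceil Ju\rceil}$ on $(0,1]$. All arguments remain valid along subsequences. Note that \eqref{P} is equivalent to $\P(\widehat D_J\le\ell+y)\to\exp(-e^{-y})$ for all $y$.

\begin{proof}[Proof of Proposition \ref{p1}]
The smoothing and uniformity arguments used here are standard in regular variation (Bingham {\it et al.}, 1987).

(i) Let $\gamma_-=\min(\gamma,0)$ and $\Psi(s)=\int_0^se^{\gamma_-v}dv$. By de Haan and Ferreira (2006, Section 3.5), there is a positive function $q$ such that $(h(t+s)-h(t))/q(t)\to\Psi(s)$ for all $s$. The convergence is locally uniform because $h$ is monotone, so the choice of generalized inverse does not matter.

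As $\Psi$ changes sign, there is a compactly supported $\mathcal C^\infty$ probability density $\varphi$ with $\int\varphi\Psi=0$. Uniformly on its support,
\begin{equation}\label{erv}
h(t+s)-h(t)=q(t)\big(\Psi(s)+O(\epsilon(t))\big),\qquad\mbox{for some }\epsilon(t)\to0 .
\end{equation}
Put $h_0(t)=\int h(t+s)\varphi(s)ds$. Then $h_0^{(i)}(t)=(-1)^i\int(h(t+s)-h(t))\varphi^{(i)}(s)ds$ for $i=1,2$. Integrating by parts and using $\Psi'=1+\gamma_-\Psi$, we get
$$h_0-h=q\,O(\epsilon),\qquad h_0'=q\,(1+O(\epsilon)),\qquad h_0''=q\,(\gamma_-+O(\epsilon)).$$
This gives \eqref{H} for large $t_0$, with $\eta(t)=\sup_{s\ge t}|h(s)-h_0(s)|/h_0'(s)$.

(ii) For $A_2$ put $F(t)=h(t)-at$, $p=1$ and $q=a$. For $A_1'$ put $F(t)=h(t)-C_2\log t$, $p=2$ and $q(t)=C_2/t$; here $C_2>0$ because $h$ is non-decreasing. In both cases $F(t+s)-F(t)=O(t^{-p})$ for each $s$.

This bound is uniform in $s\in[0,1]$. Otherwise there are $u_i\to\infty$ and $s_i\in[0,1]$ with $W_i=u_i^p|F(u_i+s_i)-F(u_i)|\to\infty$. For $z\in\{0,s_i\}$, consider the set of $v\in[z,z+2]$ with $u_i^p|F(u_i+v)-F(u_i+z)|<W_i/2$. By dominated convergence its measure tends to $2$. These two subsets of $[0,3]$ eventually meet, which contradicts the definition of $W_i$.

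Thus \eqref{erv} holds on compact sets with $\Psi(s)=s$ and $\epsilon(t)=1/t$, and we conclude as in (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Let $\Sigma_j=\sum_{i=j}^n(E_i-1)/i$, so that $|T_j-\log(n/j)-\Sigma_j|\le1/j$. Kolmogorov's inequality gives $\P(\max_{j\ge2^p}|\Sigma_j|>w2^{-p/3})\le2w^{-2}2^{-p/3}$. Summing over $p\ge0$,
\begin{equation}\label{T}
\max_{j\le n}j^{1/3}|T_j-\log(n/j)|=O_\P(1).
\end{equation}
In particular $T_{N+1}\ge t_n-d$ w.h.p. On this event, the mean value theorem gives $j(h_0(T_j)-h_0(T_{j+1}))=\sigma(\xi_j)E_j$. The bound on $S_j$ follows from \eqref{T} and $|\beta|\le B$. By \eqref{H},
$$|R_j|\le j\,\eta(t_n-d)\,\frac{\sigma(T_j)+\sigma(T_{j+1})}{\sigma(\xi_j)}\le2N\eta(t_n-d)\,e^{BE_j/j}.$$
Since $\max_jE_j/j=O_\P(1)$, condition \eqref{adm} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
Let $H(v)=\av{e^{-vr_j}}$, so that $H(\log2)=1/2$. For $j\ge J/4$ we have $4^{-B}\le r_j/r_J\le4^B$. These indices make up at least three quarters of the total, so \eqref{r} keeps $r_J$ bounded away from $0$ and $\infty$. Hence $-H'\ge c$ on $[1/2,1]$.

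Fix $\epsilon>0$. By Proposition \ref{p2}, there are $w>0$ and $\nu_n\to0$ such that, for large $n$, with probability at least $1-\epsilon$,
\begin{equation}\label{good}
|\log(S_j/\sigma_j)|\le wj^{-1/3}\quad\mbox{and}\quad|R_j|\le\nu_n/\ell\qquad\mbox{for all }j\le J .
\end{equation}
Put $\varepsilon_j=wj^{-1/3}+\nu_n/\ell$. On this event,
$$\1\{E_j>vr_je^{\varepsilon_j}+\varepsilon_j\}\le\1\{Z_j>v\sigma^*\}\le\1\{E_j>vr_je^{-\varepsilon_j}-\varepsilon_j\}.$$
Each of the two bounding families consists of independent variables. Their means differ from $e^{-vr_j}$ by at most $2\varepsilon_j$, because $ye^{-y}\le1$. Moreover $\av{\varepsilon_j}=o(1/\ell)$. By Chebyshev's inequality, and since $\epsilon$ is arbitrary, for any deterministic $v=v_n>0$,
$$\av{\1\{Z_j>v\sigma^*\}}=H(v)+o_\P(1/\ell).$$
Taking $v=\log2\pm\kappa/\ell$ shows that $|\widehat L_J/\sigma^*-\log2|\le\kappa/\ell$ w.h.p., for every $\kappa>0$.
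\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
{\it The product formula.} The product $\Pi_n(x)$ in \eqref{prod} increases continuously from $0$ to $1$. By monotonicity, it suffices to show that $\P(\widehat D_J\le x_n)\to p$ when $\Pi_n(x_n)=p\in(0,1)$ is fixed. Put $y_j=x_nr_j$. Then
\begin{equation}\label{sum}
\sum_{j\le J}e^{-y_j}\le\log(1/p).
\end{equation}
For fixed $j<i$, the last condition in \eqref{H} gives $\limsup y_i/y_j=\limsup\sigma_j/\sigma_i\le1$. If $y_j$ were bounded along a subsequence, \eqref{sum} would therefore fail. So $y_j\to\infty$ for each fixed $j$.

By Proposition \ref{p3}, after enlarging $w$ and $\nu_n$, we may add the bound $|\log(\widehat L_J/(\sigma^*\log2))|\le\nu_n/\ell$ to \eqref{good}. On this event, $\{\widehat D_J\le x_n\}$ coincides with $\{E_j\le y_j\mbox{ for all }j\le J\}$, an event of probability $p$, unless some $E_j$ falls in
$$\mathcal I_j=[\,y_je^{-\varepsilon_j}-\varepsilon_j,\ y_je^{\varepsilon_j}+\varepsilon_j\,].$$
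Fix $j_1\ge3$. For $j\le j_1$ we have $\P(E_j\in\mathcal I_j)\to0$. The number $\kappa=\max_{j_1<j\le J}\varepsilon_j\log j$ tends to $0$ when $n\to\infty$ and then $j_1\to\infty$. For small $\kappa$ and $j>j_1$ there are two cases.
\begin{itemize}
\item If $y_j\le3\log j$, then $\mathcal I_j\subset[y_j-7\kappa,y_j+7\kappa]$, so $\P(E_j\in\mathcal I_j)\le C\kappa e^{-y_j}$.
\item If $y_j>3\log j$, then $\mathcal I_j\subset[2\log j,\infty)$, so $\P(E_j\in\mathcal I_j)\le j^{-2}$.
\end{itemize}
By \eqref{sum}, $\sum_j\P(E_j\in\mathcal I_j)\le o(1)+C\kappa\log(1/p)+1/j_1$. Letting $n\to\infty$, then $j_1\to\infty$, then $\epsilon\to0$ proves \eqref{prod}.

\smallskip
{\it The criterion.} Let $x=\ell+O(1)$, $w_j=x(1-r_j)$ and $\kappa=(\log2)/x$. By \eqref{r}, $\av{e^{\kappa w_j}}=1$. Hence
\begin{equation}\label{id}
\av{e^{w_j}}-1=\av{g_\kappa(w_j)},\qquad g_\kappa(w)=e^w-1-\frac{e^{\kappa w}-1}\kappa .
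\end{equation}
The function $g_\kappa$ is non-increasing in $\kappa$, and $g_{1/2}(w)=(e^{w/2}-1)^2$. So $\av{e^{w_j}}\ge1$ for large $n$. Also
\begin{equation}\label{up}
\Pi_n(x)\le\exp\big(-Je^{-x}\av{e^{w_j}}\big).
\end{equation}
For $x=x_{J,\alpha}$ we have $Je^{-x}\to-\log(1-\alpha)$, and thus $\liminf\alpha_n\ge\alpha$.

Suppose that $\av{e^{w_j}}\to1$ for one sequence $x=\ell+O(1)$. By \eqref{id}, $e^{w/2}\to1$ in $L^2(0,1)$. Hence $e^w\to1$ in $L^1$ and $w\to0$ in measure. For another sequence $x'=\ell+O(1)$, the function $w'=x'(1-r)$ also tends to $0$ in measure, and $e^{w'}\le C\max(1,e^w)$ because $1-r\le1$. By uniform integrability, $e^{w'}\to1$ in $L^1$. With $x'=\ell$ this is (c). With $x'=\ell+y$, it shows that $\sum_je^{-x'r_j}\to e^{-y}$ and that the largest term of this sum tends to $0$. This gives (a).

The hypothesis of the last paragraph holds under (c), with $x=\ell$. By \eqref{up} it also holds under (b), with $x=x_{J,\alpha}$. Since (a) implies (b), the three statements are equivalent.

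Finally, keeping only the indices with $r_j\le2$ gives $\sum_je^{-(\ell+y)r_j}\ge e^{-2|y|}(\Lambda_n-1/J)$. So $\Lambda_n\to\infty$ implies $\Pi_n(\ell+y)\to0$ for all $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $a_n=A(t_n)$, which is bounded, and $\mu=\int_0^1k_\rho=1/(1-\rho)$. Let
$$K_j=\frac1{a_n}\log\frac{\sigma_j}{\sigma_J}=\int_0^{\log(J/j)}\frac{\beta(t_n+s)}{A(t_n)}\,ds .$$
If $t_n\to\infty$, then (S) shows that $K_j$ is decreasing in $j$ for large $n$, and that
\begin{equation}\label{K}
0\le K_j\le(1+o(1))\log(J/j)\ \mbox{ uniformly in }j,\qquad K_{\lceil Ju\rceil}\to k_\rho(u).
\end{equation}
If moreover $\rho<0$, the $K_j$ are uniformly bounded, because $|A(t+1)|\le e^{\rho/2}|A(t)|$ for large $t$.

\smallskip
{\it Finite $\theta$.} Here $a_n\to0$, so $t_n\to\infty$. Write $\log r_j=a_n(\mu_n-K_j)$. The function $\chi(z)=2^{-e^z}-1/2$ is Lipschitz and decreasing, with $\chi(0)=0$ and $\chi'(0)<0$. The map $v\mapsto a_n^{-1}\av{\chi(a_n(v-K_j))}$ is decreasing and vanishes at $\mu_n$. By \eqref{K} and dominated convergence, it tends to $\chi'(0)(v-\mu)$. Therefore
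\begin{equation}\label{logr}
\log r_j=a_n(\mu_n-K_j),\qquad\mu_n\to\mu .
\end{equation}
Let $w_j=(\ell+y)(1-r_j)$. Then $w_{\lceil Ju\rceil}\to\theta(k_\rho(u)-\mu)$. Since $1-r\le-\log r$, we also have $w_j\le C+(\max(\theta,0)+o(1))K_j$.

If $\rho<0$ or $\theta<1$, it follows that $e^w$ is dominated by $Cu^{-b}$ for some $b<1$. So $\sum_je^{-(\ell+y)r_j}=e^{-y}\av{e^{w_j}}\to\Lambda e^{-y}$, and the largest term tends to $0$. If $\rho=0$ and $\theta\ge1$, then $\Lambda=\infty$ and the sum tends to infinity by Fatou's lemma. In both cases \eqref{prod} gives the stated limit.

\smallskip
{\it Infinite $\theta$.} We may assume that $t_n$ has a limit $t_\infty\le\infty$. There are two fixed intervals $I,I'\subset(0,1]$ such that, for large $n$,
$$|\log r_{\lceil Ju\rceil}-\log r_{\lceil Ju'\rceil}|\ge c|a_n|\qquad(u\in I,\ u'\in I').$$
For $t_\infty=\infty$, take $I=[1/4,1/3]$ and $I'=[1/2,1]$ and use \eqref{K}. For $t_\infty<\infty$, use that $\sigma$ is continuous and not constant on $(t_\infty,\infty)$.

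Throughout one of the two intervals we then have $|\log r|\ge c|a_n|/2$, so $\ell|1-r|\ge c'|\theta_n|\to\infty$. For fixed $\kappa_0<1/2$, $\liminf_{|w|\to\infty}g_{\kappa_0}(w)=1/\kappa_0-1$. By \eqref{id} with $x=\ell$,
$$\liminf(\Lambda_n-1)\ge\min(|I|,|I'|)\,(1/\kappa_0-1).$$
As $\kappa_0$ is arbitrary, $\Lambda_n\to\infty$, and Theorem \ref{t1} applies.

By the strict Jensen inequality, $\Lambda=1$ only for $\theta=0$. The equivalence follows by considering subsequences along which $\theta_n$ converges in $[-\infty,\infty]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Put $x=x_{J,\alpha}$, $\Delta=\theta_n^2+\ell^2/J$ and $\omega=|\theta_n|\sqrt{\ell/J}$. For every fixed $C$,
\begin{equation}\label{neg}
J^{C|\theta_n|}(\omega+1/J)=o(\Delta).
\end{equation}
Indeed, if $|\theta_n|\le1/\ell$, the first factor is bounded and $\omega\le\Delta/\sqrt\ell$. Otherwise $\Delta\ge\ell^{-2}$, while the left side is $O(J^{-1/4})$.

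\smallskip
{\it Step 1: reduction to independent variables.} For $|s|\le j/2$ we have $\E e^{s\Sigma_j}\le e^{2s^2/j}$. With $s=\min(j/2,\sqrt{j\ell})$, this gives $\P(|\Sigma_j|>4\ell/s)\le2J^{-2}$. Also $|\beta|\le C|a_n|$ on $[t_n-1,\infty)$. So, outside an event of probability $O(1/J)$, we have $Z_j=S_jE_j$ with
$$|\log(S_j/\sigma_j)|\le\varepsilon_j:=C|a_n|\big(\sqrt{\ell/j}+\ell/j\big),\qquad j\le J .$$
Here $\max_j\varepsilon_j=O(|\theta_n|)$ and $\ell\av{\varepsilon_j}=O(\omega)$. Then $\widehat D_J$ lies between the two variables
$$D'=\frac{\log2}M\max_{j\le J}\frac{E_j}{r_j'},\qquad M=\mathrm{median}(E_j/r_j'')_{j\le J},\qquad(r_j',r_j'')=(r_je^{\pm\varepsilon_j},r_je^{\mp\varepsilon_j}).$$
It suffices to expand $\P(D'\le x)$ for each choice of sign. By \eqref{K} and \eqref{logr}, the numbers $r_j,r_j',r_j''$ are $1+O(|\theta_n|)$ uniformly in $j$, and $\av{|r_j'-1|}=O(|a_n|)$.

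\smallskip
{\it Step 2: the median.} Let $v_0$ solve $\av{e^{-v_0r_j''}}=1/2$. By \eqref{r}, $v_0=\log2+O(\omega/\ell)$. For $v=v_0+s/\sqrt J$ with $|s|\le2\sqrt\ell$, let $N(v)$ be the number of $j\le J$ with $E_j/r_j''>v$. Then
$$\{N(v)<J/2\}\subset\{M\le v\}\subset\{N(v)\le J/2\}.$$
The variable $N(v)$ is a sum of independent indicators. Its mean is $J/2-c_1s\sqrt J+O(s^2)$ and its variance is $c_2^2J+O(|s|\sqrt J)$, where $c_1,c_2$ do not depend on $s$ and tend to $1/2$. The Berry--Esseen theorem gives, uniformly in $s$,
$$\P(M\le v)=\Phi\big(sc_1/c_2+O(s^2/\sqrt J)\big)+O(J^{-1/2})=\Phi(sc_1/c_2)+O(J^{-1/2}),$$
where $\Phi$ is the standard normal distribution function.

Let $\overline M$ be the projection of $M$ on $[v_0-2\sqrt{\ell/J},\,v_0+2\sqrt{\ell/J}]$. Hoeffding's inequality gives $\P(\overline M\ne M)=O(1/J)$. Integrating the last display, $\E\overline M=v_0+O(\sqrt\ell/J)$ and $\E(\overline M-v_0)^2\sim1/J$. Hence $V=x(\overline M/\log2-1)$ satisfies
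\begin{equation}\label{V}
|V|\le C\frac{\ell^{3/2}}{\sqrt J},\qquad\E V=O\Big(\omega+\frac{\ell^{3/2}}J\Big)=o(\Delta),\qquad\E V^2\sim\frac{\ell^2}{J(\log2)^2}.
\end{equation}

\smallskip
{\it Step 3: the maximum.} For large $n$, $\overline M$ is unchanged when each $E_j$ is replaced by $\min(E_j,2)$. Condition on these truncated values. With $b_j=e^2\1\{E_j\ge2\}$ and $q_j=e^{-xr_j'}$, the lack of memory of the exponential law gives
$$\P(D'\le x)=\E\prod_{j\le J}\big(1-b_jq_je^{-Vr_j'}\big)+O(1/J).$$
We have $q_j\le CJ^{C|\theta_n|-1}$, so $\sum q_j^2=o(\Delta)$ by \eqref{neg}. Replacing each factor $1-z$ by $e^{-z}$ therefore costs $o(\Delta)$. Replacing $e^{-Vr_j'}$ by $e^{-V}$ costs at most $C|V|\sum q_j|r_j'-1|=O(J^{C|\theta_n|}\omega)=o(\Delta)$. Thus
$$\P(D'\le x)=\E\exp\big(-e^{-V}(\bar q+\zeta)\big)+o(\Delta),\qquad\bar q=\sum q_j,\quad\zeta=\sum(b_j-1)q_j .$$
Here $\E\zeta=0$ and $\E\zeta^2=o(\Delta)$. By \eqref{V} and the Cauchy--Schwarz inequality, $\E|V\zeta|+\E|V|^3=o(\Delta)$. The derivatives of $(v,z)\mapsto\exp(-e^{-v}z)$ up to order three are bounded on $[-1,1]\times[0,\infty)$. Taylor's formula now yields
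\begin{equation}\label{tay}
\P(D'\le x)=e^{-\bar q}\Big(1+\frac{\bar q(\bar q-1)}2\,\E V^2\Big)+o(\Delta).
\end{equation}

\smallskip
{\it Step 4: the value of $\bar q$.} With $w_j=x(1-r_j)$,
$$\bar q=Je^{-x}\av{e^{w_j}}+O\big(J^{C|\theta_n|}\ell\av{\varepsilon_j}\big)=\big(\lambda+O(1/J)\big)\av{e^{w_j}}+o(\Delta).$$
By \eqref{K} and \eqref{logr}, $w_{\lceil Ju\rceil}/\theta_n\to k_\rho(u)-\mu$ and $|w_j|\le C|\theta_n|(1+\log(J/j))$. Moreover $g_\kappa(w)=(1-\kappa)w^2/2+O(|w|^3e^{|w|})$. So \eqref{id} and dominated convergence give
$$\frac{\av{e^{w_j}}-1}{\theta_n^2}\longrightarrow\frac12\int_0^1(k_\rho-\mu)^2=\frac1{2(1-\rho)^2(1-2\rho)} .$$
Inserting this and \eqref{V} in \eqref{tay}, with $e^{-\lambda}=1-\alpha$, proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Suppose that $J\ell=o(\log n)$. By Proposition \ref{p1}(ii), the sequence is admissible and $\log(\sigma_i/\sigma_j)=O(\ell/\log n)$ for $i,j\le J$. Hence $\ell\max_j|r_j-1|=O(\ell^2/\log n)\to0$. So $\Lambda_n\to1$, and \eqref{P} follows from Theorem \ref{t1}.

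Conversely, suppose that $J\ell/\log n$ tends to a limit in $(0,\infty]$ along an infinite set $\mathcal N$. From now on $n\in\mathcal N$. We round a Pareto variable so as to push the median slightly below $\log2$.

\smallskip
{\it Construction.} Put
$$k=\Big\lceil\max\Big(\frac{\log n}J,\sqrt\ell\Big)\Big\rceil,\qquad\delta=\frac{\log2}{k+1/4},\qquad p=\Big\lfloor\frac J{4\delta}\Big\rfloor,\qquad I_n=\Big(\frac{p\delta}n,\frac{8p\delta}n\Big].$$
Then $\delta\to0$, $\delta\le J/\log n$ and $\liminf\delta\ell>0$. If $J\ell/\log n\to\infty$, then $\delta\ell\to\infty$. Since $J=o(n)$, we can thin out $\mathcal N$ so that $1/p\le5\delta/J$, $I_n\subset(1/n,1/2)$, and $I_{n'}\subset(0,n^{-2})$ for $n'>n$.

Let $\psi(u)=(\delta/n)\lceil nu/\delta\rceil$ on each $I_n$, and $\psi(u)=u$ elsewhere. This function is non-decreasing and left-continuous. For $U$ uniform on $(0,1)$, the variable $X_1=1/\psi(U)$ therefore has $G^{-1}=1/\psi$. On $I_n$,
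$$0\le\frac{\psi(u)}u-1\le\frac1p\le\frac5{\log n}\le\frac5{|\log u|}.$$
Hence $G^{-1}\in A_2$, with $a=1$.

\smallskip
{\it The median.} Let $Y_j=ne^{-T_j}$ and $v=\log2-\delta/5$. By \eqref{T}, $Y_1>1/n$ w.h.p.\ and $\max_{j\le J+2}|Y_j-j|=O_\P(J^{2/3})$. Note that $J^{-1/4}=o(\delta)$.

For the indices $j\le J/4-J^{3/4}$, w.h.p.\ no rounding occurs and $Z_j=E_j$. So the number of them with $Z_j\le v$ is
\begin{equation}\label{c1}
\frac J4\Big(\frac12-\frac\delta{10}\Big)+o_\P(J\delta).
\end{equation}

For the indices $J/4+J^{3/4}\le j\le J$, w.h.p.\ $Z_j=j\log(\overline Y_{j+1}/\overline Y_j)$, where $\overline Y_j=\delta\lceil Y_j/\delta\rceil$. Put $\phi_j=\overline Y_j-Y_j\in[0,\delta)$ and
$$\mathcal E_j=\{\overline Y_{j+1}-\overline Y_j\le k\delta\}=\{Y_{j+1}-Y_j<\log2+3\delta/4-\phi_{j+1}\}.$$
As $k\delta=\log2-\delta/4$, w.h.p.\ every such $j$ for which $\mathcal E_j$ occurs satisfies $Z_j\le jk\delta/Y_j\le v$.

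Let $\mathcal F_j$ be generated by $(Y_i)_{i>j}$. Given $\mathcal F_j$, the variable $Y_j$ has distribution function $(z/Y_{j+1})^j$ on $[0,Y_{j+1}]$. So, uniformly over these indices,
$$\P(\mathcal E_j\mid\mathcal F_j)=\frac12+\frac{3\delta}8-\frac{\phi_{j+1}}2+o_\P(\delta).$$
The conditional density of $Y_j$ is increasing. Hence the mean of $\phi_j$ within each complete cell of the grid $\delta\mathbb Z$ is at most $\delta/2$. The one incomplete cell has conditional probability at most $j\delta/Y_{j+1}$. Thus $\E(\phi_j\mid\mathcal F_j)\le\delta/2+O_\P(\delta^2)$, uniformly over these indices and $j=J+1$.

In decreasing order of $j$, both $\1_{\mathcal E_j}-\P(\mathcal E_j\mid\mathcal F_j)$ and $\phi_j-\E(\phi_j\mid\mathcal F_j)$ are bounded martingale differences. Their sums are $O_\P(\sqrt J)=o_\P(J\delta)$. So the number of events $\mathcal E_j$ which occur is at least
\begin{equation}\label{c2}
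\frac{3J}4\Big(\frac12+\frac\delta8\Big)+o_\P(J\delta).
\end{equation}
Since $3/32>1/40$, the sum of \eqref{c1} and \eqref{c2} exceeds $J/2$ w.h.p. Hence $\widehat L_J\le v$ w.h.p.

\smallskip
{\it Conclusion.} W.h.p., $Z_j\ge E_j-J/p\ge E_j-5\delta$ for all $j\le J$. Also $(\log2)/v\ge1+\delta/4$, and $\max_{j\le J}E_j/\ell\to1$ in probability. Therefore, w.h.p.,
$$\widehat D_J\ge\Big(1+\frac\delta4\Big)\Big(\max_{j\le J}E_j-5\delta\Big)\ge\max_{j\le J}E_j+\frac{\delta\ell}5 .$$
The distribution function of $\max_{j\le J}E_j$ is $(1-e^{-x})^J$. So along $\mathcal N$ we have $\liminf\alpha_n>\alpha$, and $\alpha_n\to1$ if $\delta\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
We first treat $D_J^0$. Let $M_j=\mathrm{median}(E_{j+1},\dots,E_{j+m})$, which is independent of $E_j$. R\'enyi's representation gives, for $s\ge0$,
\begin{equation}\label{lap}
\E e^{-sM_j}=\prod_{i=(m+1)/2}^m(1+s/i)^{-1}=\exp\Big(-s\log2+O\Big(\frac{s+s^2}m\Big)\Big).
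\end{equation}
Let $x=\ell+y$ and $V=x(M_1/\log2-1)$. By \eqref{lap} and \eqref{m}, both $\E e^{-V}$ and $\E e^{-2V}$ tend to $1$, so $\E|e^{-V}-1|\to0$. The symmetric difference of $\{E_j>x\}$ and $\{(\log2)E_j/M_j>x\}$ has probability $e^{-x}\E|e^{-V}-1|=o(1/J)$. Summing over $j$,
\begin{equation}\label{D0}
\P(D_J^0\le\ell+y)\to\exp(-e^{-y}).
\end{equation}

(i) Apply Proposition \ref{p2} with $N=J+m$. Put $j_0=\lceil m\ell^3\rceil$, so that $\log j_0=O(\log\ell)$. W.h.p.\ we have $1/2\le M_j\le1$ for all $j\le J$, by Hoeffding's inequality. Union bounds and \eqref{T} also give, w.h.p.,
$$\max_{j\le N}E_j\le2\ell,\qquad\max_{j\le j_0}E_j\le2\log j_0,\qquad T_1-T_{j_0+m+1}\le2\log j_0 .$$

Let $j\le j_0$ and $j<i\le j+m$. Since $T_{j_0+m+1}\to\infty$ in probability and $\limsup\beta\le0$, w.h.p.\ we have $\log(S_j/S_i)=\int_{\xi_i}^{\xi_j}\beta\le\frac12\log\ell$ for all such pairs. Hence $Z_j/\widehat L_{j,m}$ and $E_j/M_j$ are both $O_\P(\sqrt\ell\log\ell)=o_\P(\ell)$, uniformly in $j\le j_0$.

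Let $j_0<j\le J$ and $j<i\le j+m$. Then, w.h.p.\ for all such pairs,
$$|\log(S_j/S_i)|\le B(T_j-T_{j+m+1})\le2B(m+1)\ell/j_0=O(\ell^{-2}).$$
So $\widehat L_{j,m}/S_j=M_j+o_\P(1/\ell)$ and $Z_j/\widehat L_{j,m}=E_j/M_j+o_\P(1)$, uniformly in these $j$.

By \eqref{D0}, $D_J^0/\ell\to1$ in probability. Thus w.h.p.\ both maxima are attained beyond $j_0$, and $\Dl_J=D_J^0+o_\P(1)$. This proves \eqref{Ploc}.

(ii) By \eqref{renyi}, $Z_j=s_jE_j$, where $s_j>0$ is the slope of the chord of $h$ over $[T_{j+1},T_j]$. By concavity, $s_j$ is non-decreasing in $j$. Hence $\widehat L_{j,m}\ge s_jM_j$, and $\Dl_J\le D_J^0$ almost surely. The second inequality is a union bound combined with \eqref{lap} at $s=x/\log2$.

(iii) For $0<b<1$ we have $\Dl_{\lfloor bJ\rfloor}\le\Dl_J\le D_J^0$, with the same $m$. The sequence $\lfloor bJ\rfloor$ is admissible and still satisfies \eqref{m}. By (i) and \eqref{D0}, every limit point of $\P(\Dl_J\le\ell+y)$ lies between $\exp(-e^{-y})$ and $\exp(-be^{-y})$. Letting $b\to1$ completes the proof.
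\end{proof}

\end{document}
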